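\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}}

\title{Rhythm selection and stable interference from a grazing torus\\ in resonate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillatory interference models of place and grid cells assume that one neuron can carry several subthreshold oscillations and fire where their crests coincide. We ask whether the spike threshold can maintain such a state. We consider a resonate-and-fire neuron that is $\eps$-close to a linear center with any number of rationally independent frequencies. The reset has order $\eps$ and acts mainly on the voltages. It may raise some modes, provided that together they gain less than any lowered mode loses. We prove that, as $\eps\to0$ and as long as a lowered mode is present, the amplitudes follow a sweeping process on a simplex and the spikes lock to the crests of all modes present. Large slow variations of the threshold are allowed.

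We then determine the outcome for all time when the threshold is constant, the perturbation is quadratic with distinct nonzero growth rates, some mode is self-sustained, and the raised modes are damped. For almost all initial amplitudes whose sum is below the threshold, exactly one self-sustained oscillation survives in the limit, and each of them can be the survivor. The raised modes survive with it and form a stable interference pattern. If $s$ modes survive, the long-run phase error of the spikes is $O(\sqrt\eps)$ for $s=1$. For $s\ge2$ and almost all frequencies it is $\eps^{1/(s+1)}$, and the spikes form bursts separated by pauses of length $\eps^{-(s-1)/(s+1)}$, both up to logarithmic factors.
\end{abstract}

\section{Introduction}

Intracellular recordings from navigating animals show that place cells and grid cells fire near the crests of their own theta oscillation, although its amplitude and baseline vary widely \citep{Harvey2009,Domnisoru2013}. Oscillatory interference models use firing at the crest to explain phase precession and grid fields \citep{OKeefe1993,Lengyel2003,Burgess2007}. In these models the membrane potential combines oscillations of different frequencies, and the cell fires when they add constructively. The amplitudes and the threshold are usually prescribed so that this happens.

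Whether a single cell can support several such oscillations is a basic question for these models. \citet{Remme2010} showed that coupling along the dendrite tends to lock the phases of the oscillators, and \citet{Zilli2009} studied the loss of phase information through noise. There is also a question about amplitudes. A self-sustained oscillation grows until something stops it. If spikes do the stopping, then one threshold has to regulate all the amplitudes at once.

For a single frequency, \citet{MBH2025} showed how this regulation produces firing at the crest. They perturbed the center of the planar resonate-and-fire model of \citet{Izhikevich2001} and obtained a stable spiking cycle near the orbit that grazes the threshold. They suggested the mechanism for use in interference models. Interference needs at least two frequencies, however, and then the object that grazes the threshold is an invariant torus.

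In the present paper we analyze this bifurcation for any number of rationally independent frequencies. We take resets of order $\eps$ that satisfy condition \eqref{reset} below. Theorem~\ref{thm1} shows that the threshold acts on the amplitudes as the constraint $A_1+\dots+A_n\le\theta$, with the firing rate as its multiplier. Theorem~\ref{thm2} treats a constant threshold and linear averaged growth, under condition \eqref{linear}. It shows that self-sustained oscillations exclude each other, even when the oscillators are not coupled at all. It also shows how interference can be stable nevertheless: one oscillation sustains itself, and the spikes sustain the others. Theorem~\ref{thm3} shows that, for almost all frequencies and a small enough jump of the recovery variables, the number of surviving oscillations sets the precision of the spike phase.

Our approach differs from the usual analysis of grazing, which goes back to \citet{Nordmark1991} and studies a return map near a periodic orbit; see \citet{Simpson2026} and \citet{Goodman2026} for recent results. Discontinuity maps for grazing quasi-periodic motions were developed and explored numerically by \citet{Dankowicz2002} and \citet{Thota2006}. In our problem both the time between returns and the number of resets per return can diverge as $\eps\to0$. We therefore average the resets, and arrive at a sweeping process in the sense of \citet{Moreau1977}, with an oblique direction of reflection. The main difficulties are to rule out avalanches of spikes and to control the modes of small amplitude, whose phases are not locked. Competition between modes through a smooth nonlinearity is classical \citep{vanderPol1922,Lamb1964}. We know of no earlier limit equation, selection theorem or precision law for a grazing torus of a center.

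\section{Methods}

We describe the $j$-th oscillation, or {\it mode}, by a complex variable $z_j$. Its real part is a voltage and its imaginary part is a scaled recovery variable. The membrane potential is $v=\sum_j\re z_j$, and the model reads
\begin{align}
&\dot z_j=i\omega_jz_j+\eps f_j(z),\qquad j=1,\dots,n,\label{ode}\\
&z_j\to z_j-\eps(c_j+id_j)\ \text{ for all }j,\qquad\text{if }v(t)=\theta(\eps t).\label{jump}
\end{align}
Here $f:\mathbb C^n\to\mathbb C^n$ is $C^1$ in the real sense and may couple the modes. The threshold $\theta$ is Lipschitz with values in some $[\theta_1,\theta_2]\subset(0,\infty)$. The numbers $c_j\ne0$ and $d_j$ are real, and the frequencies $\omega_j>0$ satisfy
\begin{equation}\label{nonres}
k\cdot\omega\ne0\quad\text{for all }k\in\Z^n\setminus\{0\}.
\end{equation}
The planar equations $\dot v=k_1h+\eps(m_1v+mv^2)$, $\dot h=k_2v+\eps m_2h$ of \citet{MBH2025} take the form \eqref{ode} with $\omega=\sqrt{-k_1k_2}$ and $z=v-ik_1h/\omega$. Our reset differs from theirs in that $h$ jumps by $O(\eps)$ instead of $O(\sqrt\eps)$.

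A spike lowers the modes in $I_+=\{j:c_j>0\}$ and raises those in $I_-=\{j:c_j<0\}$. We write $|\cdot|$ for the $\ell^1$ norm and assume that
\begin{equation}\label{reset}
I_+\ne\emptyset,\qquad \gamma:=\min_{j\in I_+}c_j-\sum_{j\in I_-}|c_j|>0,\qquad |d|\le\gamma/8 .
\end{equation}
This holds, for example, for every reset that lowers all the voltages and leaves the recovery variables alone. Put $\Gamma_S=\sum_{j\in S}c_j$. Then $\Gamma_S\ge\gamma$ whenever $S$ meets $I_+$.

Solutions are right-continuous and start with $v(0)<\theta(0)$. Each spike lowers $v$ by at least $\eps\gamma$. Hence $v(t)<\theta(\eps t)$ for all $t$, and the spikes of a bounded solution do not accumulate. Values ``at a spike'' are taken just before the reset, and $N(t,t')$ is the number of spikes in $(t,t']$. The letters $C$ and $\mu$ stand for positive constants, large and small respectively, that do not depend on $\eps$, on time or on the initial phases.

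Write $z_j=A_je^{i\varphi_j}$ with $A_j\ge0$ and $\varphi_j\in(-\pi,\pi]$. The crest of mode $j$ is at $\varphi_j=0$. Define the {\it envelope} and its {\it overshoot} by
\[
M=\sum_jA_j,\qquad \delta(t)=\max\{M(t)-\theta(\eps t),0\}.
\]
At a spike we have $\sum_jA_j(1-\cos\varphi_j)=\delta$, and so
\begin{equation}\label{phase}
A_j\varphi_j^2\le5\delta\quad\text{for all }j.
\end{equation}
If $A_j$ is bounded away from zero, the spike therefore changes it by
\begin{equation}\label{dA}
\Delta A_j=-\eps(c_j\cos\varphi_j+d_j\sin\varphi_j)+O(\eps^2)=-\eps c_j+O(\eps\sqrt\delta+\eps^2).
\end{equation}

\subsection{A sweeping process for the amplitudes}

The averaged growth of mode $j$ is
\[
F_j(a)=\frac1{(2\pi)^n}\int_{[0,2\pi]^n}\re\!\big(e^{-i\varphi_j}f_j(a_1e^{i\varphi_1},\dots,a_ne^{i\varphi_n})\big)\,d\varphi .
\]
It is $C^1$ and vanishes when $a_j=0$. In the slow time $\tau=\eps t$, consider the problem
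\begin{equation}\label{sweep}
\begin{gathered}
a_j'=F_j(a)-c_j\,r\,\mathbf 1_{\{a_j>0\}},\\
a_j\ge0,\qquad \sum_ja_j\le\theta,\qquad r\ge0,\qquad r\Big(\theta-\sum_ja_j\Big)=0 .
\end{gathered}
\end{equation}
The unknowns are a locally Lipschitz function $a(\tau)$ and a locally bounded function $r(\tau)$, and the relations hold almost everywhere. We call a solution {\it regular} if $a_j(0)>0$ for $j\in I_-$ and $\max_{j\in I_+}a_j(\tau)>0$ for all $\tau$. The arithmetic of the frequencies enters through
\[
\rho_\eps=\max_{k\in\Z^n\setminus\{0\}}\min\Big\{\frac1{\|k\|_\infty},\sqrt{\frac{\eps}{|k\cdot\omega|}}\Big\}.
\]
By \eqref{nonres}, $\rho_\eps\to0$ as $\eps\to0$. Taking $k=(1,0,\dots,0)$ gives $\eps\le\omega_1\rho_\eps^2$ for small $\eps$.

\begin{theorem}\label{thm1}
Assume \eqref{nonres} and \eqref{reset}. Let $(a,r)$ be a regular solution of \eqref{sweep} on $[0,\tau_1]$. It is the only solution with initial value $a(0)$. Consider solutions of \eqref{ode}--\eqref{jump} with $A(0)\to a(0)$ as $\eps\to0$ and with arbitrary initial phases. Then, uniformly on $[0,\tau_1]$,
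\[
A(\tau/\eps)\to a(\tau),\qquad \eps N(0,\tau/\eps)\to\int_0^\tau r .
\]
If moreover $M(0)\le\theta(0)$ and $\eps$ is small, then every spike in $[0,\tau_1/\eps]$ satisfies
\begin{equation}\label{lock}
A_j\varphi_j^2\le C\rho_\eps^2,\qquad j=1,\dots,n.
\end{equation}
If $I_-=\emptyset$, then every nonzero $a(0)\ge0$ with $\sum_ja_j(0)\le\theta(0)$ has a regular solution on $[0,\infty)$, and \eqref{lock} holds, under the same conditions, at all spikes in $[0,\infty)$.
\end{theorem}

The proof uses three lemmas, which are proved in the Appendix. The {\it free solution} from time $t_0$ is $y_j(t)=e^{i\omega_j(t-t_0)}z_j(t_0)$. While $z$ stays in a bounded set,
\begin{equation}\label{free}
|A(t)-A(t_0)|\le|z(t)-y(t)|\le C\eps\big(N(t_0,t)+t-t_0\big).
\end{equation}
The first lemma says that a large overshoot forces many spikes.

\begin{lemma}\label{lem1}
There is $L\ge2$, depending only on $n$, with the following property. Let $T,\varrho_1,\dots,\varrho_n>0$, and suppose that $|k\cdot\omega|\ge L/T$ for every integer vector $k\ne0$ with $|k_j|<1/\varrho_j$ for all $j$. If a solution stays in a given bounded set on $[t,t+T]$, then
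\[
\delta(t)\le\frac{L^2}2\sum_jA_j(t)\varrho_j^2+C\eps\big(N(t,t+T)+T\big).
\]
\end{lemma}

The second lemma says that a small overshoot cannot set off an avalanche. For $\alpha>0$ let
\[
D_\alpha=\Big\{z:\ \max_jA_j\le1/\alpha,\ \ \max_{j\in I_+}A_j\ge\alpha\Big\}.
\]

\begin{lemma}\label{lem2}
Assume \eqref{reset}. For each $\alpha>0$ there are $\beta,C>0$ with the following property. If $z(t_0)\in D_\alpha$, $t_1\ge t_0$ and $b:=\delta(t_0)+\eps(t_1-t_0)+\eps\le\beta$, then the solution exists on $[t_0,t_1]$ and satisfies there
\[
\eps N(t_0,t)+|z(t)-y(t)|+\delta(t)\le Cb .
\]
\end{lemma}

The constants in these two lemmas do not depend on $\omega$, nor on $d$ within \eqref{reset}. Together the lemmas keep the overshoot small for an unlimited time.

\begin{lemma}\label{lem3}
Assume \eqref{nonres} and \eqref{reset}, and fix $\alpha>0$. If $b_0:=\delta(0)+\rho_\eps^2$ is small enough and $z(t)\in D_\alpha$ for $0\le t<t_*$, then
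\[
\delta(t)\le Cb_0,\qquad \eps N(t,t')\le C\big(b_0+\eps(t'-t)\big),\qquad 0\le t\le t'\le t_* .
\]
Neither $C$ nor the required smallness depends on $t_*$.
\end{lemma}

We also use Weyl's theorem. Under \eqref{nonres}, the average of a continuous function on the torus along $\psi+t\omega$, $0\le t\le T$, tends to its mean value as $T\to\infty$. The convergence is uniform in $\psi$ and over compact families of functions.

\medskip\noindent{\bf Proof of Theorem~\ref{thm1}.}

\step{1}{Uniqueness for the limit problem.}
On bounded sets $|F_j(a)|\le Ca_j$. Thus $a_j'\le Ca_j$ for $j\in I_+$, so such a mode stays at zero once it gets there. Likewise $a_j'\ge-Ca_j$ for $j\in I_-$, so such a mode stays positive. The set $S=\{j:a_j>0\}$ can therefore only shrink, and $\Gamma_S>0$ along a regular solution.

Consider an interval that starts at $\tau_0$ and on which $S$ is constant. We use Skorokhod's lemma \citep[Lemma~3.6.14]{Karatzas1991}. It states that, for continuous $x$ with $x(\tau_0)\ge0$, there is exactly one continuous nondecreasing $R$ with $R(\tau_0)=0$ such that $x+R\ge0$ and $R$ grows only where $x+R=0$, namely $R(\tau)=\max_{[\tau_0,\tau]}(-x)_+$. Here it gives
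\begin{equation}\label{skor}
\Gamma_S\int_{\tau_0}^\tau r=\max_{\tau_0\le u\le\tau}\Big(\sum_ja_j(\tau_0)+\int_{\tau_0}^u\sum_jF_j(a)-\theta(u)\Big)_+ .
\end{equation}
Substituting \eqref{skor} into the integrated form of \eqref{sweep} and using Gronwall's inequality, we see that a second solution which agrees with $a$ at $\tau_0$ agrees with it for a while longer. This proves uniqueness.

\step{2}{Compactness.}
Choose $\alpha$ so that the points with amplitudes $a(\tau)$, $\tau\le\tau_1$, lie in $D_{2\alpha}$. Stop each solution at time $\tau_1/\eps$ or at its exit from $D_\alpha$, whichever comes first. Since $\delta(0)\to0$, Lemma~\ref{lem3} applies with $b_0\to0$. By that lemma and \eqref{free}, the increments of the stopped functions $A(\tau/\eps)$ and $\eps N(0,\tau/\eps)$ over $[\tau,\tau']$ are at most $C(\tau'-\tau)+o(1)$. By the Arzel\`a--Ascoli argument, every sequence $\eps\to0$ has a subsequence along which these functions converge uniformly to Lipschitz functions $\tilde a$ and $R$. We may assume that the slow stopping times converge to some $\tau_*$.

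\step{3}{Identifying the limit.}
Since $\delta\to0$, we have $\sum_j\tilde a_j\le\theta$ on $[0,\tau_*]$. There are no spikes while $M<\theta$, so $R'=0$ where this inequality is strict.

Take a closed interval on which $\tilde a_j>0$. By \eqref{dA}, the total contribution of the spikes to $A_j$ tends to $-c_j$ times the increment of $R$. Between spikes, $\dot A_j=\eps\re(e^{-i\varphi_j}f_j)$. Cut the fast time into pieces of a fixed length $T$. On each piece $z$ is within $o(1)$ of a free solution, by \eqref{free} and Lemma~\ref{lem3}. Let $\eps\to0$ and then $T\to\infty$. By Weyl's theorem the contribution of the flow tends to $\int F_j(\tilde a)\,d\tau$. Finally, $\tilde a_j'=0=F_j(\tilde a)$ almost everywhere on $\{\tilde a_j=0\}$.

Thus $(\tilde a,R')$ solves \eqref{sweep}, and it equals $(a,r)$ by Step~1. By the choice of $\alpha$, no exit from $D_\alpha$ occurs up to time $\tau_1/\eps$ when $\eps$ is small. This proves the convergence. If $\delta(0)=0$, then \eqref{lock} follows from Lemma~\ref{lem3} and \eqref{phase}.

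\step{4}{The case $I_-=\emptyset$.}
Picard iteration based on \eqref{skor} constructs the solution until a mode vanishes, and we then continue with the smaller set $S$. The solution is bounded. It cannot reach $a=0$, because $r=0$ and $|a|'\ge-C|a|$ while $|a|<\theta_1$. So it is global and regular.

For \eqref{ode}--\eqref{jump}, choose $\alpha$ with $\{\theta_1/2\le M\le\theta_2+1\}\subset D_\alpha$. Every maximal time interval on which $M\ge\theta_1/2$ begins with $\delta=0$. On such an interval Lemma~\ref{lem3} gives $\delta\le C\rho_\eps^2$, and in particular prevents $M$ from reaching $\theta_2+1$. All spikes lie in such intervals, so \eqref{lock} holds for all time. \qed

\subsection{Selection of one self-sustained oscillation}

From now on in Section~2 the threshold $\theta$ is constant, and
\begin{equation}\label{linear}
F_j(a)=\lambda_ja_j\ \text{ with distinct }\lambda_j\ne0,\qquad \emptyset\ne U:=\{j:\lambda_j>0\}\subset I_+ .
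\end{equation}
We call the modes in $U$ {\it self-sustained} and the others {\it damped}. The form $F_j=\lambda_ja_j$ holds for every polynomial $f$ of degree at most two, whatever the coupling. Indeed, $z_j$ is the only monomial of degree at most two in $z,\bar z$ whose product with $e^{-i\varphi_j}$ has nonzero mean. For the planar equations above, $\lambda=(m_1+m_2)/2$. The inclusion $U\subset I_+$ is necessary for a global regular solution, since a mode in $U\cap I_-$ would grow exponentially.

For $p\in U$ put $S_p=\{p\}\cup I_-$ and
\begin{equation}\label{equil}
r_p=\frac{\theta}{\sum_{j\in S_p}c_j/\lambda_j},\qquad
a^p_j=\begin{cases}r_pc_j/\lambda_j,&j\in S_p,\\0,&j\notin S_p.\end{cases}
\end{equation}
Note that $a_j^p>0$ for $j\in S_p$. Let $\Omega=\{a:\ a_j>0\text{ for all }j,\ \sum_ja_j<\theta\}$.

\begin{theorem}\label{thm2}
Assume \eqref{nonres}, \eqref{reset} and \eqref{linear}, with $\theta$ constant. There are disjoint nonempty open sets $\mathcal B_p\subset\Omega$, $p\in U$, whose union has full measure in $\Omega$, such that the following holds for $a(0)\in\mathcal B_p$.
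\begin{enumerate}
\item[(a)] The solution of \eqref{sweep} is global and regular, and it tends to $a^p$. The modes outside $S_p$ vanish in finite time.
\item[(b)] Solutions of \eqref{ode}--\eqref{jump} with $A(0)\to a(0)$ and arbitrary initial phases satisfy, as $\eps\to0$,
\[
\sup_{t\ge0}|A(t)-a(\eps t)|\to0,\qquad \limsup_{t\to\infty}\Big|\frac{N(0,t)}t-r_p\Big|\to0 .
\]
For small $\eps$, all their spikes satisfy \eqref{lock}.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm2}.}

\step{1}{The envelope reaches the threshold and stays there.}
Let $a(0)\in\Omega$ and put $g(a)=\sum_j\lambda_ja_j$. At first $a_j=a_j(0)e^{\lambda_j\tau}$. Since $U\ne\emptyset$, the sum $\sum_ja_j$ reaches $\theta$. Its derivative $g$ is increasing, so $g>0$ at that moment. We continue with $r=g/\Gamma_S$, that is, by the linear system
\begin{equation}\label{face}
a_j'=\lambda_ja_j-c_j\,g(a)/\Gamma_S\quad(j\in S)\qquad\text{on }H_S=\Big\{a\in\R^S:\sum_ja_j=\theta\Big\},
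\end{equation}
and we remove a mode from $S$ when it vanishes. Along \eqref{face},
\[
g'=\sum_{j\in S}\lambda_j^2a_j-\frac g{\Gamma_S}\sum_{j\in S}\lambda_jc_j\ \ge\ \theta\min_j\lambda_j^2-Cg .
\]
Hence $g$ and $r$ stay above a positive constant. In particular $S$ always meets $U$, and we have constructed a global regular solution. A damped mode in $I_+$ satisfies $a_j'\le-c_jr$ while it is positive, so it vanishes in finite time. The final set $S$ therefore satisfies $I_-\subset S\subset U\cup I_-$. On such a set $c_j$ and $\lambda_j$ have the same sign.

\step{2}{The spectrum on the final face.}
For such an $S$, system \eqref{face} has an equilibrium with $a_j$ proportional to $c_j/\lambda_j$. Put
\[
G(\xi)=\sum_{j\in S}\frac{c_j}{\xi-\lambda_j}.
\]
If $G(\xi)=0$, then the vector $x_j=c_j/(\xi-\lambda_j)$ is tangent to $H_S$ and $g(x)=-\Gamma_S$. It is thus an eigenvector of \eqref{face} with eigenvalue $\xi$.

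The function $G$ has a zero between any two neighboring poles whose residues have the same sign. If $I_-\ne\emptyset$, it has a further zero to the left of all poles, because $G\to+\infty$ as $\xi$ increases to the smallest pole and $G\sim\Gamma_S/\xi<0$ as $\xi\to-\infty$. This gives $\#(S\cap U)-1$ positive and $\#I_-$ negative eigenvalues, which is all of them. The equilibrium is hyperbolic, so a solution that stays bounded on $H_S$ lies in its stable subspace and converges to it. The stable subspace is all of $H_S$ if $S=S_p$ for some $p$, and it is a proper affine subspace otherwise.

\step{3}{Almost every solution ends on some $H_{S_p}$.}
Let $S$ contain $I_-$ and meet $U$. Let $\mathcal N_S$ be the set of points of $H_S$ with positive coordinates and $g>0$ whose solutions keep at least two modes of $U$ forever. We show by induction on $\#S$ that $\mathcal N_S$ is a null set in $H_S$. It is empty if $\#(S\cap U)=1$.

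Otherwise, the points of $\mathcal N_S$ that never lose a mode lie in a proper affine subspace, by Step~2. Every other point flows to some $H_{S\setminus\{j\}}$ with $j\in I_+$. It arrives at a point of $\mathcal N_{S\setminus\{j\}}$ or at a point with a second zero coordinate. These arrival points form a null set in $H_{S\setminus\{j\}}$. The backward flow of \eqref{face} is a smooth map $H_{S\setminus\{j\}}\times\R\to H_S$ between spaces of equal dimension, so it preserves null sets. This completes the induction.

The same argument for the flow $a_j'=\lambda_ja_j$ shows that only a null subset of $\Omega$ reaches $\mathcal N_{\{1,\dots,n\}}$. Let $\mathcal B_p$ be the set of points of $\Omega$ whose final set is $S_p$. These sets are disjoint, their union has full measure, and (a) holds.

\step{4}{Stability of $a^p$.}
Consider \eqref{sweep} with an initial value within a small distance $\eta$ of $a^p$. We have $g(a^p)=\Gamma_{S_p}r_p>0$, so the envelope reaches $\theta$ within time $C\eta$. From then on $r$ is bounded below, and the modes outside $S_p$ vanish within a further time $C\eta$. Meanwhile $a$ moves by at most $C\eta$. By Step~2 the solution is global and regular, and
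\begin{equation}\label{expo}
|a(\tau)-a^p|\le C_1\eta e^{-\mu\tau}.
\end{equation}
In particular $\mathcal B_p\ne\emptyset$.

Solutions of \eqref{sweep} depend continuously on $a(0)\in\Omega$ on finite intervals. To see this, take initial values converging to $a(0)$. Approximate the $m$-th solution within $1/m$ by a solution of \eqref{ode}--\eqref{jump} with $\eps\le1/m$, and apply Theorem~\ref{thm1} to the approximations. Together with \eqref{expo}, this shows that $\mathcal B_p$ is open.

\step{5}{Passing to infinite time.}
Fix $\tau_1$ with $C_1e^{-\mu\tau_1}\le1/2$, a small $\eta>0$, and a constant $C_2$. We claim that, for small $\eps$, the inequalities $|A(t)-a^p|\le\eta$ and $\delta(t)\le C_2\rho_\eps^2$ imply, with $t'=t+\tau_1/\eps$,
\[
\sup_{[t,t']}|A-a^p|\le2C_1\eta,\qquad |A(t')-a^p|\le\eta,\qquad |\eps N(t,t')-r_p\tau_1|\le C\eta .
\]
The limit problem satisfies these bounds with room to spare, by \eqref{expo} and the identity $c_pr=\lambda_pa_p-a_p'$. A sequence of counterexamples would have a subsequence with convergent $A(t)$, which would contradict Theorem~\ref{thm1}.

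Now let $a(0)\in\mathcal B_p$. Choose $\alpha$ so that its whole limit trajectory lies in $D_{2\alpha}$, and let $C_2$ be the corresponding constant of Lemma~\ref{lem3}. By Theorem~\ref{thm1}, $A$ follows $a$ until $a$ has settled within $\eta/2$ of $a^p$. We then apply the claim repeatedly. The solution remains in $D_\alpha$ and $\delta(0)=0$, so Lemma~\ref{lem3} supplies $\delta\le C_2\rho_\eps^2$ at all times. Since $\eta$ is arbitrary, (b) follows. \qed

\subsection{Precision of the spike phase}

The bound \eqref{lock} involves all $n$ frequencies. Once the selection is over, only the number $s=\#S_p=1+\#I_-$ of surviving modes matters. Define the long-run phase error $\Phi_\eps$ as the upper limit of $\max_{j\in S_p}|\varphi_j|$ along the sequence of spikes. Put $\ell=\log(1/\eps)$, and write $X\approx Y$ if $\ell^{-s-2}\le X/Y\le\ell^{s+2}$.

\begin{theorem}\label{thm3}
In addition to the assumptions of Theorem~\ref{thm2}, let $|d|\le d_0$, where $d_0>0$ is small and depends only on $c$, $f$ and $\theta$. For small $\eps$, the solutions in Theorem~\ref{thm2}(b) have the following properties.
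\begin{enumerate}
\item[(a)] If $s=1$, then $\limsup_{t\to\infty}|A(t)-a^p|\le C\eps$ and $\Phi_\eps\le C\sqrt\eps$.
\item[(b)] If $s\ge2$, then for Lebesgue almost every $\omega$,
\[
\Phi_\eps\approx\eps^{1/(s+1)},\qquad \limsup_{t\to\infty}\sum_{j\notin S_p}A_j(t)\le C\ell^2\eps^{2/(s+1)} .
\]
After a transient the spikes form bursts of duration at most $C\ell\eps^{1/(s+1)}$. Every pause between bursts has length $\approx\eps^{-(s-1)/(s+1)}$. The lower and upper long-run averages of the number of spikes per burst are also $\approx\eps^{-(s-1)/(s+1)}$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm3}.}
Write $S=S_p$ and $\Gamma=\Gamma_S$. All modes outside $S$ have $c_j>0$. Define
\[
E=\sum_{j\in S}A_j-\theta,\qquad B=\sum_{j\notin S}A_j,\qquad w=\Big(\frac{E^2}\Gamma+\sum_{j\notin S}\frac{A_j^2}{c_j}\Big)^{1/2}.
\]
Then $w$ is a Lipschitz function of $A$, it is comparable to $|E|+B$, and $\delta\le Cw$. We consider only late times. By Theorem~\ref{thm2}, we may then assume that $|A-a^p|$ and $w$ are below any given constant. In Steps 1--3 the constants $C$, $\mu$ and $\mu_1$ depend only on $c$, $f$ and $\theta$.

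\step{1}{A spike hardly increases $w$.}
At a spike, $\sum_{j\notin S}\re z_j=\theta-\sum_{j\in S}\re z_j\ge-E$. Hence
\[
\Delta\sum_{j\notin S}\frac{A_j^2}{c_j}=-2\eps\sum_{j\notin S}\Big(\re z_j+\frac{d_j}{c_j}\im z_j\Big)+O(\eps^2)\le2\eps E+C\eps(|d|w+\eps).
\]
By \eqref{dA}, $\Delta(E^2/\Gamma)=-2\eps E+O(\eps w^{3/2}+\eps^2)$. The leading terms cancel, and
\begin{equation}\label{wjump}
\Delta w^2\le C\eps\big(|d|w+w^{3/2}+\eps\big).
\end{equation}

\step{2}{The flow decreases $w$.}
Let $\varrho=\varrho(\eps)\to0$ be such that
\begin{equation}\label{dio}
|k\cdot\omega|\ge\eps/\varrho^2\quad\text{whenever }k\ne0,\ \ |k_j|<1/\varrho\ (j\in S),\ \ |k_j|<L\ (j\notin S).
\end{equation}
Put $b=L\varrho^2$ and $T=b/\eps$. We require $T\ge T_1$, where the constant $T_1\ge1$ is chosen below and may depend on $\omega$. Consider a window $[t,t+T]$, let $\kappa=\eps N(t,t+T)$, and evaluate $E$, $B$ and $w$ at $t$.

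Apply Lemma~\ref{lem1} with $\varrho_j=\varrho$ on $S$ and $\varrho_j=1/L$ elsewhere. It gives $E+B\le B/2+x$ with $x=C(\kappa+b)$. Then $|E|\le2x-E$ and $B\le2x-2E$. Adding these inequalities, we get
\begin{equation}\label{Eneg}
E\le-\mu w+C(\kappa+b).
\end{equation}
Between spikes, $(w^2)^{\textstyle\cdot}=2\eps H(z)$ with
\[
H(z)=\frac E\Gamma\sum_{j\in S}\re(e^{-i\varphi_j}f_j)+\sum_{j\notin S}\frac{\re(\bar z_jf_j)}{c_j}.
\]
By Weyl's theorem and \eqref{linear}, the average of $H$ along the free solution over the window equals
\[
r_pE+O\big((\zeta(T)+|A-a^p|)\,w\big),
\]
where $\zeta(T)\to0$ as $T\to\infty$. The function $H$ is Lipschitz near the torus $A=a^p$. By \eqref{free}, the average along the true solution therefore differs from this by at most $C(\kappa+b)$. Choose $T_1$ large and use \eqref{Eneg}. We find that the contribution of the flow to the change of $w^2$ over the window is at most
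\begin{equation}\label{wflow}
-\mu_1b\,w(t)+Cb(\kappa+b),\qquad\mu_1>0 .
\end{equation}

\step{3}{Contraction down to the scale $\varrho^2$.}
Suppose that $w(t_0)\le X$ and $Kb\le X\le X_0$, with a large constant $K$ and a small constant $X_0$. Put $m=\lceil8X/(\mu_1b)\rceil$ and $t_l=t_0+lT$. Then $\eps(t_{m+1}-t_0)\le CX$. By Lemma~\ref{lem2}, $\eps N(t_0,t_{m+1})\le CX$, and $w\le CX$ on $[t_0,t_{m+1}]$. Summing \eqref{wjump} and \eqref{wflow} gives
\[
0\le w(t_{m+1})^2\le X^2-\mu_1b\sum_{l=0}^mw(t_l)+CbX+CX\big(|d|X+X^{3/2}+\eps\big).
\]
Recall that $\eps\le b\le X/K$. If $d_0$ and $X_0$ are small and $K$ is large, the last two terms add up to at most $X^2$. Then
\[
\min_{1\le l\le m}w(t_l)\le\frac{2X^2}{\mu_1bm}\le\frac X4 .
\]
We restart from the minimizing time with $X$ replaced by $\max\{X/4,Kb\}$, and iterate. Using \eqref{phase}, we conclude that
\begin{equation}\label{wfinal}
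\limsup_{t\to\infty}w(t)\le C\varrho^2,\qquad \Phi_\eps\le C\varrho .
\end{equation}

\step{4}{One surviving mode.}
Let $s=1$. The infimum of $|k\cdot\omega|$ over all $k\ne0$ with $|k_j|<L$ for $j\ne p$ is positive. Indeed, only finitely many of these numbers are below $1$, and none is zero. So $\varrho=C\sqrt\eps$ with a large $C$ satisfies \eqref{dio} and $T\ge T_1$. Since $E=A_p-\theta$, \eqref{wfinal} proves (a).

\step{5}{Upper bounds for several surviving modes.}
Let $s\ge2$. For almost every $\omega$ there is $\mu>0$ such that, for all $R\ge2$ and all integers $q\ge1$,
\begin{align}
&|k\cdot\omega|\ge\mu R^{1-s}(\log R)^{-2}\quad\text{if }k\ne0,\ |k_j|\le R\ (j\in S),\ |k_j|<L\ (j\notin S),\label{D1}\\
&\max_{j\in S}\dist(q\omega_j/\omega_p,\Z)\ge\mu\big(q\log^2(2q)\big)^{-1/(s-1)}.\label{D2}
\end{align}
Both statements follow from the Borel--Cantelli lemma, applied with $\mu=1$ in a compact box of positive frequencies. In \eqref{D1} there are $O(R^{s-1})$ vectors with $\max_{j\in S}|k_j|=R$, and each excludes a set of measure $O(R^{-s}\log^{-2}R)$. In \eqref{D2} each $q$ excludes a set of measure $O(q^{-1}\log^{-2}(2q))$. By \eqref{nonres}, the finitely many exceptions can be absorbed in $\mu$.

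Put $\sigma=\eps^{1/(s+1)}$ and $\varrho=\ell\sigma$. For small $\eps$ we have $\mu\ell^{s-1}\ge1$, so \eqref{D1} with $R=1/\varrho$ implies \eqref{dio}. Also $T\to\infty$. Hence \eqref{wfinal} gives the upper bounds on $\Phi_\eps$ and $B$.

On a spike-free interval longer than a suitable constant, Weyl's theorem shows that $E$ grows at a mean rate of at least $\eps\Gamma r_p/2$. Since $|E|\le C\varrho^2$ at late times, every late spike-free interval is shorter than $C\varrho^2/\eps=C\ell^2\sigma^{1-s}$.

\step{6}{Bursts and the lower bound.}
Consider two late spikes $t<t'$ with $t'-t\le\sigma^{1-s}$. By Lemma~\ref{lem2}, the solution stays within $C\varrho^2$ of a free solution between them. The phases in $S$ are $O(\varrho)$ at both spikes. Hence $(t'-t)\omega_j$ is within $C\varrho$ of $2\pi\Z$ for every $j\in S$. Write $(t'-t)\omega_p=2\pi q+O(\varrho)$. If $q=0$, then $t'-t\le C\varrho$. If $q\ge1$, then \eqref{D2} gives $q\log^2(2q)\ge\mu\varrho^{1-s}$, while $\log(2q)\le C\ell$. Thus any two late spikes are either at most $C\varrho$ apart, or at least
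\[
P=\mu\,\ell^{-s-1}\sigma^{1-s}
\]
apart. This splits the spikes into bursts, with pauses between $P$ and $C\ell^2\sigma^{1-s}$. By Theorem~\ref{thm2} the long-run firing rate lies between $r_p/2$ and $2r_p$. The statement on the average burst size follows, and infinitely many bursts have $\nu\ge r_pP/4$ spikes.

Take such a burst. At each of its spikes,
\[
Q:=\sum_{j\in S}A_j(1-\cos\varphi_j)=E+\sum_{j\notin S}\re z_j .
\]
By \eqref{dA}, every reset lowers the right-hand side by at least $\eps\Gamma/2$. Between resets the right-hand side has derivative $O(B+\eps)=O(\varrho^2)$, and the burst lasts $O(\varrho)$. Since $Q\ge0$ at the last spike, the first spike has
\[
Q\ge\eps\Gamma(\nu-1)/2-C\varrho^3\ge\mu\,\ell^{-s-1}\sigma^2 .
\]
Therefore $\Phi_\eps\ge\mu\,\ell^{-(s+1)/2}\sigma$, which completes the proof of (b). \qed

\section{Results}

We illustrate the theorems with two modes, rationally independent frequencies, $F_j=\lambda_ja_j$ with $\lambda_1\ne\lambda_2$, and $d=0$.

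\subsection{Autonomous case}

While both modes are present and the envelope is at the threshold, \eqref{face} reduces to
\begin{equation}\label{two}
a_1'=\frac{c_2\lambda_1a_1-c_1\lambda_2a_2}{c_1+c_2},\qquad a_2=\theta-a_1 .
\end{equation}
The equilibrium of \eqref{two} has the eigenvalue $(c_2\lambda_1+c_1\lambda_2)/(c_1+c_2)$.

\subsubsection{The case of two self-sustained oscillations}

Let all four parameters be positive. The eigenvalue is then positive, so the interference state is unstable. Mode~1 wins exactly when $\lambda_1a_1/c_1>\lambda_2a_2/c_2$ at the moment the envelope reaches the threshold. The mode with the smaller growth rate can therefore win. If mode~1 wins, the neuron fires at a rate close to $\lambda_1\theta/c_1$ and within phase $O(\sqrt\eps)$ of its crest. Mode~2 is still linearly unstable, but the spikes hold its amplitude at $O(\eps)$.

\subsubsection{The case of stable interference}

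Let $c=(2,-1)$, $\lambda=(1,-1)$ and $\theta=1$. Without spikes the second mode would decay. With spikes, every initial value in $\Omega$ leads to the amplitudes $(2/3,1/3)$ and the firing rate $1/3$, and the eigenvalue is $-3$. For almost every pair of frequencies, the spikes occur within about $\eps^{1/3}$ of the joint crest. They come in bursts of about $\eps^{-1/3}$ spikes on average, separated by pauses of about $\eps^{-1/3}$ cycles. Here ``about'' means up to the logarithmic factors of Theorem~\ref{thm3}.

\subsection{Non-autonomous case}

When all $c_j$ are positive, Theorem~\ref{thm1} gives crest locking for all time, however wide the range $[\theta_1,\theta_2]$ of the slowly moving threshold. The motion of the threshold can also decide which rhythm survives. Let $c=(1,1)$ and $\lambda_1>\lambda_2>0$. Start with $a_1+a_2=\theta$, $a_1<a_2$ and $\lambda_1a_1>\lambda_2a_2$. A constant threshold selects mode~1. While both modes are present, however,
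\[
(a_2-a_1)'=\lambda_2a_2-\lambda_1a_1
\]
regardless of the firing rate. Suppose that the threshold falls to a level below $a_2(0)-a_1(0)$ within a short enough interval of slow time. The difference $a_2-a_1$ cannot follow, so mode~1 must vanish. A transient drop of the threshold thus selects mode~2.

\section{Discussion}

Under our assumptions, the crest locking found by \citet{MBH2025} for one frequency holds for any number of frequencies. The spikes bring the sum of the amplitudes to the threshold, and then they can occur only near the joint crest. No tuning of the amplitudes is needed.

The same mechanism limits the number of rhythms. A spike takes a fixed amount from each lowered mode, whereas a mode grows in proportion to its amplitude. A weak mode therefore pays for spikes that a strong mode causes. This obstacle to interference is separate from the phase locking studied by \citet{Remme2010}, because it needs neither subthreshold coupling nor nearby frequencies. It also gives a reason why a single oscillation can describe a cell with many unstable resonances. In the setting of Theorem~\ref{thm2}, stable interference occurs exactly when the spikes raise some damped modes. A spike that hyperpolarizes the soma and depolarizes a resonant dendrite might act in this way.

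Our results have several limits. We prove that solutions stay in shrinking neighborhoods of a grazing cycle or torus, and we do not claim that the attractor is itself a periodic orbit or an invariant torus. Exact resonances are excluded, and the required smallness of $\eps$ depends on the frequencies. The exclusion principle uses linear averaged growth. Modes that saturate on their own can coexist, and for them Theorem~\ref{thm1} supplies the equation to be studied. Finally, we do not cover a jump of order $\sqrt\eps$ in the recovery variables. At phase error $\varphi$ such a jump changes an amplitude by about $\sqrt\eps\,\varphi$. For the phase errors of Theorem~\ref{thm3}(b) this is much larger than $\eps$, so we expect a different limit in that scaling.

\appendix
\section{Proofs of lemmas}

\noindent{\bf Proof of Lemma~\ref{lem1}.}
We first estimate the time that a linear flow needs to fill the torus. Estimates of this type are known \citep{Bourgain1998,Berti2003}. We give a Fourier proof because we need different radii in different directions.

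Let $\chi\ne0$ be a real Schwartz function on $\R^{n+1}$ whose Fourier transform $\hat\chi(\xi)=\int\chi(x)e^{-i\xi\cdot x}dx$ is supported in $(-\frac12,\frac12)^{n+1}$. Put $\Psi(x)=(L^2/4-\|x\|_2^2)\chi(x)^2$, with $L\ge2$ so large that $\int\Psi>0$. Then $\hat\Psi$ is supported in $(-1,1)^{n+1}$. Let $\Lambda=\operatorname{diag}(\varrho_j)$ and $T_0=T/L$. For every $\psi\in\R^n$, Poisson summation gives
\[
\sum_{m\in\Z^n}\int_\R\Psi\big(\Lambda^{-1}(\psi+uT_0\omega-2\pi m),u\big)\,du
=\frac{\det\Lambda}{(2\pi)^n}\sum_{k\in\Z^n}e^{ik\cdot\psi}\,\hat\Psi(\Lambda k,-T_0\,k\cdot\omega).
\]
By hypothesis all terms with $k\ne0$ vanish, so the sum is positive. Hence $\Psi$ is positive at one of the points on the left, and this point has Euclidean norm less than $L/2$. Thus there is $u$ with $|uT_0|<T/2$ and $\dist(\psi_j+uT_0\omega_j,2\pi\Z)\le L\varrho_j$ for all $j$.

Now let $y$ be the free solution from time $t$, and let $\psi$ be its vector of phases at $t+T/2$. We obtain $t'\in[t,t+T]$ with
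\[
\sum_j\re y_j(t')\ge M(t)-\frac{L^2}2\sum_jA_j(t)\varrho_j^2 .
\]
On the other hand, $v(t')<\theta(\eps t')\le\theta(\eps t)+C\eps T$. The lemma follows from \eqref{free}. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem2}.}
We follow one large mode and the raised modes through their amplitudes. We follow the other modes through a weighted squared distance, as in the relaxation method for linear inequalities \citep{Motzkin1954}.

Choose $p\in I_+$ with $A_p(t_0)\ge\alpha$, and let $I=I_+\setminus\{p\}$. Put
\[
u=z-y,\qquad\kappa(t)=\eps N(t_0,t),\qquad Z=A_p+\sum_{j\in I_-}A_j,\qquad W=\sum_{j\in I}\frac{|u_j|^2}{c_j}.
\]
Let $K$ be a constant to be chosen. Follow the solution up to $t_1$, or up to and including the first spike that makes $\kappa>Kb$, whichever comes first. Then $\kappa\le(K+1)b$. The constants $C$ below do not depend on $K$. As long as $|u|\le1$,
\begin{equation}\label{ubound}
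|u_j|\le|c_j+id_j|\,\kappa+Cb .
\end{equation}
If $\beta$ is small in terms of $K$, then \eqref{ubound} keeps $|u|<1$ and $A_p\ge\alpha/2$, and it keeps $\delta$ as small as we wish. By \eqref{phase}, $\cos\varphi_p$ is then close to $1$ at every spike. By \eqref{dA} and \eqref{reset}, each spike changes $Z$ by at most
\[
\eps\Big(-c_p\cos\varphi_p+\sum_{j\in I_-}|c_j|+|d|+C\eps\Big)\le-\frac{\eps\gamma}2 .
\]
Hence $Z(t)\le Z(t_0)-\gamma\kappa/2+Cb$. At a spike we have $v=\theta(\eps t)$, and therefore
\[
\sum_{j\in I}\re u_j\ \ge\ \theta(\eps t)-Z(t)-\sum_{j\in I}A_j(t_0)\ \ge\ \frac{\gamma\kappa}2-Cb .
\]
For $j\in I$ we have $|c_j+id_j|\le2c_j$. By \eqref{ubound} and \eqref{reset},
\[
\sum_{j\in I}\frac{|d_j|}{c_j}|u_j|\le2|d|\kappa+Cb\le\frac{\gamma\kappa}4+Cb .
\]
The jump of $W$ at the spike thus satisfies
\[
\Delta W=-2\eps\sum_{j\in I}\Big(\re u_j+\frac{d_j}{c_j}\im u_j\Big)+O(\eps^2)\le-\frac{\eps\gamma\kappa}2+C\eps b .
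\]
This is also valid when $I$ is empty and $W=0$. Between spikes, $\dot W\le C\eps(\kappa+b)$. Just before the successive spikes, $\kappa$ takes the values $0,\eps,2\eps,\dots$. Since $W(t_0)=0$, summation gives
\[
0\le W(t)\le-\frac\gamma4\kappa(\kappa-\eps)+Cb(\kappa+b).
\]
As $\eps\le b$, this implies $\kappa\le K_0b$ with $K_0$ independent of $K$. Choose $K=K_0+1$. Then $\kappa$ never exceeds $Kb$, and the estimates hold up to $t_1$. The bounds on $|z-y|$ and $\delta$ follow from \eqref{ubound}. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem3}.}
Write $\rho=\rho_\eps$. By its definition, $|k\cdot\omega|\ge\eps/\rho^2$ whenever $0<\|k\|_\infty<1/\rho$. So Lemma~\ref{lem1} applies with all $\varrho_j=\rho$ and $T=L\rho^2/\eps$.

Let $m\ge1$ be a fixed integer, and let $t_0<t_*$ be a time at which $\delta(t_0)$ is small. By Lemma~\ref{lem2} and $\eps\le C\rho^2$,
\[
\eps N\big(t_0,t_0+(m+1)T\big)\le C\big(\delta(t_0)+m\rho^2\big).
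\]
One of the windows $[t_0+lT,t_0+(l+1)T]$, $1\le l\le m$, contains at most the fraction $1/m$ of these spikes. By Lemma~\ref{lem1}, its left endpoint $t_1$ satisfies
\[
\delta(t_1)\le C'\delta(t_0)/m+C'\rho^2,
\]
with $C'$ independent of $m$. Fix $m\ge2C'$, and then take $b_0$ small enough for Lemma~\ref{lem2} to apply.

Starting from $t_0=0$ and iterating, we obtain times with gaps between $T$ and $mT$ at which $\delta\le\max\{\delta(0),2C'\rho^2\}$. The construction continues until $t_*$ is reached or passed. Between these times Lemma~\ref{lem2} gives $\delta\le Cb_0$. The bound on $N(t,t')$ follows by applying Lemma~\ref{lem2} on consecutive intervals of length $\beta/(2\eps)$ and on one shorter remainder. \qed

\end{document}
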